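# Minimax Regret for Private Online Convex Optimization over the ℓ₁ Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private online convex optimization over the $\ell_1$ ball in high dimension, against an oblivious adversary. An online boosting method attains the minimax regret, up to logarithmic factors, for smooth losses and for Lipschitz generalized linear losses, under both pure and approximate privacy. For smooth losses and approximate privacy the rate is $\tilde\Theta(\sqrt T+T^{1/3}/\varepsilon^{2/3})$, the same as for i.i.d. data. As an application we obtain a private Winnow-type mistake bound for data that need not be separable.

## 1 Introduction

An $\ell_1$ constraint lets a learner use far more features than it has examples, because its error depends only logarithmically on the dimension $d$. In the batch setting this advantage survives differential privacy. Rates polylogarithmic in $d$ are known for smooth losses, such as those of the LASSO and logistic regression [26, 4], and for Lipschitz losses of a linear prediction, such as the hinge loss [8].

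The online setting asks for more. The data need not be stochastic, a model is published in every round, and the whole sequence of models must be private. Jain, Kothari and Thakurta [20] asked for private online convex optimization (OCO) with polylogarithmic dependence on the dimension. Batch lower bounds rule this out on the Euclidean ball [9], and for general non-smooth losses on the $\ell_1$ ball [4]. For linear losses on the $\ell_1$ ball, which is the experts problem, the optimal regret $\tilde O(\sqrt T+1/\varepsilon)$ was recently found by Asi, Feldman, Kale, Koren, Singhal and Talwar [3]. For the two nonlinear classes above, the optimal regret has to our knowledge remained open.

Without privacy, one reduces convex losses to linear ones by giving a linear learner the gradient at its own prediction. The learner's inputs then depend on its own coins, so it faces an adaptive adversary even when the convex losses are fixed in advance. Private experts algorithms do not tolerate this: under pure privacy, adaptive adversaries can force linear regret [5, 23].

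We get around this obstacle with the method that Brukhim and Hazan [11] use for online boosting with limited feedback. They assign each of $N$ Frank–Wolfe steps to a separate online linear learner, and show that unbiased gradients suffice, with no variance reduction. The regret of a linear learner is paid once, rather than $N$ times. In their chain, each learner receives gradients at a point built only from the learners before it. Every learner therefore faces an oblivious adversary, and once the earlier learners' outputs are fixed, a record affects only one of its inputs. Balancing the Frank–Wolfe error against the privacy cost of $N$ learners turns out to be optimal in all four settings that we consider.

**Our results.** We determine the minimax expected regret in high dimension, up to logarithmic factors.

- **Smooth losses.** The regret is $\tilde\Theta(\sqrt T+T^{1/3}/\varepsilon^{2/3})$ under approximate privacy and $\tilde\Theta(\sqrt{T/\varepsilon})$ under pure privacy. The dependence on the Lipschitz and smoothness constants is also tight. See Algorithm 1 and Theorems 3 and 10.
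- **Lipschitz generalized linear losses.** The regret is $\tilde\Theta(\sqrt{T/\varepsilon})$ under approximate privacy and $\tilde\Theta(T^{2/3}/\varepsilon^{1/3})$ under pure privacy. See Theorems 7 and 10.
- **An application to classification.** For any fixed $\alpha>0$, Algorithm 2 makes at most $(1+\alpha)H+\tilde O(1/(\rho^2\varepsilon))$ expected mistakes. Here $H$ is the smallest cumulative hinge loss at $\ell_1$ margin $\rho$. See Theorem 9.

The regret lower bounds use i.i.d. losses. Thus, for these classes, oblivious adversaries are no harder than stochastic ones.

*Table 1: Private regret over the $\ell_1$ ball, omitting logarithmic factors. Lipschitz and smoothness constants are 1.*

| Algorithm | Losses | Adversary | Privacy | Regret |
|---|---|---|---|---|
| [22], [7], [3] | Lipschitz | oblivious | approx. or pure | polynomial in $d$ |
| [3] | linear | oblivious | pure | $\sqrt T+1/\varepsilon$ |
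| [4] with [5] | smooth | i.i.d. | approx. | $\sqrt T+T^{1/3}/\varepsilon^{2/3}$ |
| [7] on a net (inefficient) | smooth | oblivious | approx. | $T^{2/3}/\varepsilon^{1/3}$ |
| **Theorem 3** | smooth | oblivious | approx. | $\sqrt T+T^{1/3}/\varepsilon^{2/3}$ |
| **Theorem 3** | smooth | oblivious | pure | $\sqrt{T/\varepsilon}$ |
| **Theorem 7** | generalized linear | oblivious | approx. | $\sqrt{T/\varepsilon}$ |
| **Theorem 7** | generalized linear | oblivious | pure | $T^{2/3}/\varepsilon^{1/3}$ |

**Paper outline.** After a review of earlier work, Section 2 treats smooth losses. Section 3 treats non-smooth linear prediction and classification, and Section 4 gives the lower bounds. Proofs omitted from these sections appear in full in the appendices.

### 1.1 Related work

**Online boosting.** Assigning one online learner to each step of an offline algorithm goes back at least to Streeter and Golovin [25]. Frank–Wolfe versions appear in [10, 16], and the recursion in Proposition 5 is that of Brukhim and Hazan [11]. Perez-Salazar and Cummings [24] compose private experts algorithms in the Streeter–Golovin scheme for submodular maximization. That is the closest private use of such a chain known to us.

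**Private online learning.** Linear losses are studied in [21, 1, 5, 7, 3]. The experts algorithm of [3] is our base learner, and it is the one substantial result that we import. The bounds for general convex losses in [22, 7, 3] are polynomial in $d$. For smooth losses one can avoid this by treating each average of $s$ vertices as an expert, at an approximation cost of $O(T/s)$. With [7] and $s=(\varepsilon T)^{1/3}$, this gives the inefficient entry of Table 1.

**Private optimization in $\ell_1$ geometry.** Private Frank–Wolfe is due to Talwar, Thakurta and Zhang [26]. Asi, Feldman, Koren and Talwar [4] obtained the optimal smooth population rate using variance reduction. Generalized linear losses are treated in [8, 2], and i.i.d. streams in [18]. Our approximate-privacy lower bounds have the same orders as the batch bounds in [26, 4, 2]. We derive all four regret lower bounds from one lemma, using fingerprinting [14] and the packing argument [19].

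**Private mistake bounds.** For separable data, the private Winnow of Bun and Fang [12] makes $\tilde O(1/(\rho^6\varepsilon^4))$ mistakes with high probability. Their algorithm, like those of [6, 23], waits until a private test detects several errors. We use this device as well, together with online subsampling as in [23].

## 2 Private OCO with Smooth Losses

Let $\mathcal K=\{w\in\mathbb R^d:\|w\|_1\le1\}$. In round $t$ the learner publishes $w_t\in\mathcal K$, receives a record $z_t$, and pays $f_t(w_t)$. The convex losses $f_1,\dots,f_T$ are fixed before play begins. The expected regret is
$$R(T)=\mathbb E\sum_{t=1}^T f_t(w_t)-\min_{w\in\mathcal K}\sum_{t=1}^T f_t(w).$$

**Definition 1.** A learner is *$(\varepsilon,\delta)$-private* if, for all record sequences $z,z'$ that differ in one position and every set $O$ of output sequences,
$$\Pr_z[(w_1,\dots,w_T)\in O]\le e^\varepsilon\Pr_{z'}[(w_1,\dots,w_T)\in O]+\delta .$$
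The case $\delta=0$ is called pure privacy, or $\varepsilon$-privacy.

Throughout, $d,T\ge2$ and $1/T\le\varepsilon\le1$. When $\delta\in(0,1)$ we write $\lambda=\ln(e/\delta)$. The notation $\tilde O$ hides factors polylogarithmic in $d$, in $T$ and, when $\delta>0$, in $1/\delta$. This section makes two assumptions, with $\beta,G>0$.

**Assumption 1.** Each $f_t$ is $\beta$-smooth: $\|\nabla f_t(w)-\nabla f_t(w')\|_\infty\le\beta\|w-w'\|_1$ for $w,w'\in\mathcal K$.

**Assumption 2.** The learner can compute a vector $g(w;z)$ with $\|g(w;z)\|_\infty\le G$ for every $w\in\mathcal K$ and every record $z$. The records are independent, and $\mathbb E\,g(w;z_t)=\nabla f_t(w)$.

Ordinary OCO is the deterministic case $z_t=f_t$, with $g(w;f)=\nabla f(w)$. Randomness of the records plays no role in the privacy guarantee.

Our base learner is the algorithm of [3], in the following form.

**Lemma 2.** *There is $\Lambda=\mathrm{polylog}(dT)\ge1$ such that, for every $\varepsilon_0\in(0,1]$, a polynomial-time algorithm $\mathcal A$ has the following properties. In each round it outputs a vertex $v_t$ of $\mathcal K$ and then receives $g_t$ with $\|g_t\|_\infty\le G$. For every length $n\le T$, which it need not know, it is $\varepsilon_0$-private. For every fixed sequence $g_1,\dots,g_n$ and every $w\in\mathcal K$,*
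$$\mathbb E\sum_{t=1}^n\langle g_t,v_t-w\rangle\le R_{\mathcal A}(n):=G\Lambda\big(\sqrt n+1/\varepsilon_0\big).$$

### 2.1 Algorithm and Analysis

The algorithm runs $N$ independent copies of $\mathcal A$ in the chain of [11]. Copy $i$ proposes a vertex that improves the combination of the first $i-1$ proposals. All privacy noise is added inside the copies.

> **Algorithm 1: Private online Frank–Wolfe**
>
> 1. Start independent $\varepsilon_0$-private learners $\mathcal A_1,\dots,\mathcal A_N$ from Lemma 2. Let $\eta_i=2/(i+1)$.
> 2. For $t=1,2,\dots$:
>    - Obtain $v_t^i$ from $\mathcal A_i$ for each $i\in[N]$.
>    - Set $w_t^0=0$ and $w_t^i=(1-\eta_i)w_t^{i-1}+\eta_iv_t^i$ for $i=1,\dots,N$.
>    - Publish $w_t=w_t^N$ and receive $z_t$.
>    - Give $g_t^i=g(w_t^{i-1};z_t)$ to $\mathcal A_i$ for each $i\in[N]$.

**Theorem 3.** *Under Assumptions 1 and 2, the parameters of Algorithm 1 can be chosen so that it is $(\varepsilon,\delta)$-private, for any given $\delta\in(0,1)$, and*
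$$R(T)=\tilde O\Big(G\sqrt T+\frac G\varepsilon+\frac{(\beta G^2T)^{1/3}}{\varepsilon^{2/3}}\Big).$$
*They can also be chosen so that it is $\varepsilon$-private and*
$$R(T)=\tilde O\Big(G\sqrt T+\frac G\varepsilon+\sqrt{\frac{\beta GT}{\varepsilon}}\Big).$$

Each round takes $N$ gradient evaluations and $N$ updates of $\mathcal A$, and $w_t$ has at most $N$ nonzero coordinates. For $\beta=G$ we have $N=O((\varepsilon T)^{2/3})$.

Both privacy and regret rest on the one-way dependence between the copies.

**Lemma 4.** *Run Algorithm 1 for $n\le T$ rounds.*

1. *Its output is a post-processing of an adaptive composition of $N$ mechanisms, each of which is $\varepsilon_0$-private.*
2. *Under Assumption 2, for all $i\in[N]$ and $w\in\mathcal K$,*
$$\mathbb E\sum_{t=1}^n\langle\nabla f_t(w_t^{i-1}),v_t^i-w\rangle\le R_{\mathcal A}(n).$$

Inserting the second part into the Frank–Wolfe recursion gives the bound that we use in all applications.

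**Proposition 5.** *Under Assumptions 1 and 2, for every $n\le T$ and $w\in\mathcal K$,*
$$\mathbb E\sum_{t=1}^n\big(f_t(w_t)-f_t(w)\big)\le\frac{8\beta n}{N}+G\Lambda\Big(\sqrt n+\frac1{\varepsilon_0}\Big).$$

For i.i.d. records, the average of the $w_t$ has expected excess population loss at most $R(T)/T$. This recovers the optimal batch rate of [4] under a weaker hypothesis. Since no variance reduction is used, only the population loss has to be smooth.

### 2.2 Proof of Theorem 3

For approximate privacy, take $\varepsilon_0=\varepsilon/(2\sqrt{\lambda N})$. Privacy follows from Lemma 4 and composition (Fact 13). With $a=G\Lambda\sqrt\lambda/\varepsilon$, Proposition 5 gives
$$R(T)\le 8\beta T/N+2a\sqrt N+G\Lambda\sqrt T .$$
For $N=\lceil(\beta T/a)^{2/3}\rceil$ this is at most $10(\beta Ta^2)^{1/3}+2a+G\Lambda\sqrt T$.

For pure privacy, take $\varepsilon_0=\varepsilon/N$ and $a=G\Lambda/\varepsilon$. The bound becomes $8\beta T/N+aN+G\Lambda\sqrt T$. For $N=\lceil\sqrt{\beta T/a}\,\rceil$ this is at most $9\sqrt{\beta Ta}+a+G\Lambda\sqrt T$. ∎

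## 3 Private Online Boosting for Linear Prediction

When the coordinates of an example are the predictions of base rules, a point of $\mathcal K$ is a weighted vote, and Algorithm 1 is a boosting algorithm. We now apply it to losses that are not smooth.

### 3.1 Setting

A *$G$-Lipschitz generalized linear loss* has the form $f_t(w)=\phi_t(\langle w,x_t\rangle)$, where $\|x_t\|_\infty\le1$ and $\phi_t:\mathbb R\to\mathbb R$ is convex and $G$-Lipschitz. The record is $(x_t,\phi_t)$.

In classification the record is $(x_t,y_t)\in[-1,1]^d\times\{\pm1\}$, and $w$ *errs* on it if $y_t\langle w,x_t\rangle\le0$. For a margin $\rho\in(0,1]$, the cumulative hinge loss is
$$H(w)=\sum_{t=1}^T\big(1-y_t\langle w,x_t\rangle/\rho\big)_+ .$$

### 3.2 Smooth Losses to Lipschitz Losses

A generalized linear loss can be smoothed in its one scalar argument, at no cost in the dimension.

**Lemma 6.** *For $\mu>0$, let $\hat f_t(w)=\frac1{2\mu}\int_{-\mu}^{\mu}\phi_t(\langle w,x_t\rangle+s)\,ds$. Then $\hat f_t$ is convex and $(G/\mu)$-smooth, $\|\nabla\hat f_t\|_\infty\le G$, and $f_t\le\hat f_t\le f_t+G\mu/2$.*

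**Theorem 7.** *For $G$-Lipschitz generalized linear losses, run Algorithm 1 on the functions $\hat f_t$. With suitable parameters it is $(\varepsilon,\delta)$-private, for any given $\delta\in(0,1)$, and has regret $\tilde O(G\sqrt{T/\varepsilon})$. With another choice it is $\varepsilon$-private and has regret $\tilde O(GT^{2/3}/\varepsilon^{1/3})$.*

### 3.3 Algorithm and Analysis

Applied to the hinge loss, Theorem 7 gives a mistake bound that grows like $\sqrt T$ even on separable data. To remove this growth we use a second chain, made of $J=\lceil\log_2T\rceil$ stages.

Each stage cuts time into blocks that contain polylogarithmically many mistakes of the previous stage. It treats a whole block as one round of Algorithm 1. Its effective horizon is thus governed by the previous stage's mistake count. If its candidate errs too often in a block, it follows the previous stage until the block ends.

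For an integer $k\ge1$ and $\mu>0$, the loss assigned to a set $I$ of examples is
$$F_I(w)=\mu\ln\sum_{S\subseteq I,\ |S|\le k}\exp\Big(\frac1\mu\sum_{t\in S}\big(1-y_t\langle w,x_t\rangle/\rho\big)\Big).$$
Write $\mathrm{err}_I(w)$ and $H_I(w)$ for the number of mistakes and the hinge loss of $w$ on $I$.

**Lemma 8.** *Let $G=k/\rho$. Then $F_I$ is convex and $(G^2/\mu)$-smooth, $\|\nabla F_I\|_\infty\le G$, and*
$$\min\{k,\mathrm{err}_I(w)\}\le F_I(w)\le H_I(w)+\mu k\ln(T+1).$$
*Its gradient can be computed in polynomial time.*

The algorithm uses private counters (Fact 14). The integer $B$ bounds the error in their increments with high probability. All parameters are specified in Appendix C.3.

> **Algorithm 2: Private online boosting for classification**
>
> 1. Keep each arriving example independently with probability $q=\varepsilon/2$, and otherwise replace it by a blank. No vector errs on a blank, and blanks are omitted from $F_I$.
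> 2. Give each stage $j\in[J]$ a copy of Algorithm 1 and two counters $C_j,C_j'$. Each stage opens a block before round 1. On opening a block, it takes the next output of its copy as its candidate $c_j$ and marks it active.
> 3. For $t=1,\dots,T$:
>    - Set $w_t^{(0)}=0$. For $j=1,\dots,J$, set $w_t^{(j)}=c_j$ if $c_j$ is active, and $w_t^{(j)}=w_t^{(j-1)}$ otherwise.
>    - Publish $w_t^{(J)}$ and receive the example or blank.
>    - For each stage $j$:
>      - Give $C_j$ the indicator that $w_t^{(j-1)}$ errs. Give $C_j'$ the indicator that $c_j$ errs, whether or not it is active.
>      - If the output of $C_j'$ has grown by at least $k$ since the block opened, mark $c_j$ inactive.
>      - If the output of $C_j$ has grown by at least $2B$ since the block opened, or $t=T$, close the block $I$ and give $F_I$ to the stage's copy of Algorithm 1. Then open a new block if $t<T$.

**Theorem 9.** *For $\alpha\in(0,1/4]$ and $\delta\in(0,1)$, Algorithm 2 is $(\varepsilon,\delta)$-private. On every fixed sequence of examples, its expected number of mistakes is at most*
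$$(1+4\alpha)\min_{w\in\mathcal K}H(w)+\tilde O\Big(\frac1{\alpha^4\rho^2\varepsilon}\Big).$$

## 4 Lower Bounds

Every learner has regret at most $2GT$. Subject to this ceiling, Theorems 3 and 7 are tight in high dimension, even among learners that see the entire loss and have unlimited running time.

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds whenever $\delta\le c/T$ and $d\ge C(\varepsilon T)^2$. Fix any $(\varepsilon,\delta)$-private learner.*

1. *On some fixed sequence of convex $\beta$-smooth losses with $\|\nabla f_t\|_\infty\le G$,*
$$R(T)\ge c\min\{GT,\ G\sqrt T+G/\varepsilon+P\},\qquad P=(\beta G^2T)^{1/3}/\varepsilon^{2/3}.$$
*If $\delta=0$, this also holds with $P=\sqrt{\beta GT/\varepsilon}$.*
2. *On some fixed sequence of $G$-Lipschitz generalized linear losses, $R(T)\ge cG\sqrt{T/\varepsilon}$. If $\delta=0$, the bound improves to $cGT^{2/3}/\varepsilon^{1/3}$.*

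In the hard instances, rare records reward correlation with a hidden vector $\theta$, while a penalty discourages placing weight on few coordinates. The next lemma limits the correlation that a private learner can achieve.

**Lemma 11.** *Let $\theta$ be uniform on $[-1,1]^m$. Given $\theta$, let $s_1,\dots,s_n\in\{\pm1\}^m$ be independent, with independent coordinates and mean $\theta$. Let $u$ be an $(\varepsilon,\delta)$-private function of $s_1,\dots,s_n$ with $\|u\|_2\le1$. Then*
$$\mathbb E\langle u,\theta\rangle\le n(\varepsilon+2\delta\sqrt m).$$
*If $\delta=0$, then also $\mathbb E\langle u,\theta\rangle\le\sqrt{2\varepsilon n}$.*

The dependence on $\rho$ and $\varepsilon$ in Theorem 9 is necessary as well.

**Proposition 12.** *Suppose $d\ge1/\rho^2$, $T\ge1/(\rho^2\varepsilon)$ and $\delta\le\varepsilon/6$. Every $(\varepsilon,\delta)$-private learner makes $\Omega(1/(\rho^2\varepsilon))$ expected mistakes on some sequence with $\min_{w\in\mathcal K}H(w)=0$.*

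We do not determine the logarithmic factors, or the minimax regret in intermediate dimensions.

## A Technical Lemmas

We use three known results.

**Fact 13 (composition [13]).** *An adaptive composition of $\varepsilon_i$-private mechanisms is $(\sum_i\varepsilon_i)$-private. For $\varepsilon\le1$, it is $(\varepsilon,\delta)$-private if $\sum_i\varepsilon_i^2\le\varepsilon^2/(4\lambda)$.*

For the second statement, [13] gives $(r+2\sqrt{r\ln(1/\delta)},\delta)$-privacy with $r=\frac12\sum_i\varepsilon_i^2$. The first parameter is at most $\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$.

**Fact 14 (counters [17, 15]).** *There is an $\varepsilon_1$-private algorithm that reads $T$ bits and, after bit $t$, outputs the running sum plus a noise term $\xi_t$. The vector $\xi$ is drawn independently of the input. With probability at least $1-\zeta$, $\max_t|\xi_t|=O(\log^2T\cdot\log(T/\zeta)/\varepsilon_1)$.*

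**Fact 15 (experts [3, Theorem 5]).** *For $m$ experts, horizon $n$ and $\varepsilon_0\in(0,1]$, there is a polynomial-time $\varepsilon_0$-private algorithm whose expected regret, on every fixed sequence of gain vectors in $[0,1]^m$, is at most $\mathrm{polylog}(mn)\cdot(\sqrt n+1/\varepsilon_0)$. Neighboring inputs may differ in the entire gain vector of one round.*

*Proof of Lemma 2.* Use the $2d$ vertices of $\mathcal K$ as experts, and give vertex $v$ the gain $(1-\langle g_t,v\rangle/G)/2$. A linear function is minimized over $\mathcal K$ at a vertex, so regret against any $w\in\mathcal K$ is at most $2G$ times the experts regret.

Run independent copies of the algorithm of Fact 15 on consecutive epochs of doubling length. An incomplete last epoch can be padded with zero vectors, which changes neither its regret nor its earlier outputs. There are $O(\log T)$ epochs, and the square roots of their lengths sum to $O(\sqrt n)$. This gives the regret bound. Each input is read by only one copy, which gives privacy. ∎

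## B Private OCO with Smooth Losses: Proofs

### B.1 Proof of Lemma 4

Let $V^i=(v_1^i,\dots,v_n^i)$. The points $w_1^{i-1},\dots,w_n^{i-1}$ are functions of $V^1,\dots,V^{i-1}$. Hence we get the same joint distribution by running $\mathcal A_1$ for all $n$ rounds, then $\mathcal A_2$, and so on.

Fix any values of $V^1,\dots,V^{i-1}$. The input $g(w_t^{i-1};z_t)$ then depends on the records only through $z_t$. Neighboring record sequences thus give $\mathcal A_i$ inputs that differ in at most one round, so the mechanism producing $V^i$ is $\varepsilon_0$-private. The published points are functions of $V^1,\dots,V^N$. This proves part 1.

For part 2, condition on all records and on the coins of $\mathcal A_1,\dots,\mathcal A_{i-1}$. The inputs of $\mathcal A_i$ are now fixed, and the distribution of its coins is unchanged. Applying Lemma 2 and removing the conditioning gives
$$\mathbb E\sum_{t=1}^n\langle g_t^i,v_t^i-w\rangle\le R_{\mathcal A}(n).$$
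The pair $(w_t^{i-1},v_t^i)$ is a function of the learners' coins and of $z_1,\dots,z_{t-1}$, so it is independent of $z_t$. As in [11], we may therefore replace $g_t^i$ by its conditional mean $\nabla f_t(w_t^{i-1})$ inside the expectation. ∎

### B.2 Proof of Proposition 5

Let $\Delta_i=\mathbb E\sum_{t\le n}(f_t(w_t^i)-f_t(w))$. Since $\|v_t^i-w_t^{i-1}\|_1\le2$, smoothness gives
$$f_t(w_t^i)\le f_t(w_t^{i-1})+\eta_i\langle\nabla f_t(w_t^{i-1}),v_t^i-w_t^{i-1}\rangle+2\beta\eta_i^2 .$$
By convexity, the inner product is at most
$$\langle\nabla f_t(w_t^{i-1}),v_t^i-w\rangle+f_t(w)-f_t(w_t^{i-1}).$$
Summing over $t$ and using Lemma 4,
$$\Delta_i\le(1-\eta_i)\Delta_{i-1}+\eta_iR_{\mathcal A}(n)+2\beta n\eta_i^2 .$$
We claim that $\Delta_i\le R_{\mathcal A}(n)+8\beta n/(i+1)$. This holds for $i=1$ because $\eta_1=1$. For $i\ge2$, induction gives
$$\Delta_i-R_{\mathcal A}(n)\le\frac{8\beta n}{i+1}\Big(\frac{i-1}{i}+\frac1{i+1}\Big)\le\frac{8\beta n}{i+1}.$$
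Take $i=N$. ∎

## C Private Online Boosting: Proofs

### C.1 Proofs of Lemma 6 and Theorem 7

Let $\hat\phi(r)=\frac1{2\mu}\int_{-\mu}^\mu\phi_t(r+s)\,ds$, which is convex. Jensen's inequality gives $\hat\phi\ge\phi_t$, and the Lipschitz property gives $\hat\phi\le\phi_t+G\mu/2$. The derivative
$$\hat\phi'(r)=\frac{\phi_t(r+\mu)-\phi_t(r-\mu)}{2\mu}$$
is bounded by $G$ in absolute value and is $(G/\mu)$-Lipschitz. Since $\nabla\hat f_t(w)=\hat\phi'(\langle w,x_t\rangle)x_t$ and $\|x_t\|_\infty\le1$, Lemma 6 follows.

Now take $\mu=4/\sqrt N$. By Proposition 5,
$$R(T)\le\frac{G\mu T}2+\frac{8GT}{\mu N}+R_{\mathcal A}(T)=\frac{4GT}{\sqrt N}+G\Lambda\Big(\sqrt T+\frac1{\varepsilon_0}\Big).$$
For approximate privacy choose $N=\lceil\varepsilon T\rceil$ and $\varepsilon_0=\varepsilon/(2\sqrt{\lambda N})$. For pure privacy choose $N=\lceil(\varepsilon T)^{2/3}\rceil$ and $\varepsilon_0=\varepsilon/N$. Since $\varepsilon T\ge1$, rounding at most doubles $N$, and substitution gives the two bounds. Privacy follows from Lemma 4 and Fact 13. ∎

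### C.2 Proof of Lemma 8

The function $F_I$ is a log-sum-exp of affine functions with slopes $a_S=-\sum_{t\in S}y_tx_t/\rho$, and $\|a_S\|_\infty\le G$. Draw $S$ with probability proportional to its summand. Then $\nabla F_I=\mathbb E\,a_S$ and $\nabla^2F_I=\mathrm{Cov}(a_S)/\mu$. The Hessian is positive semidefinite, and its entries are at most $G^2/\mu$ in absolute value. This proves the first three claims.

There are at most $(T+1)^k$ sets $S$. Hence $F_I$ exceeds the maximum of the affine functions by an amount in $[0,\mu k\ln(T+1)]$. That maximum is at most $H_I(w)$. It is at least $\min\{k,\mathrm{err}_I(w)\}$, because each example on which $w$ errs contributes at least 1.

Finally, the sum over $S$ is a sum of elementary symmetric polynomials in $|I|$ numbers. The usual dynamic program evaluates it and its derivatives. ∎

### C.3 Proof of Theorem 9

**Parameters.** Give each counter the privacy parameter $\varepsilon_1=1/\sqrt{16\lambda J}$. Let $\mathcal E$ be the event that every noise term of all $2J$ counters has magnitude at most $B/2$. By Fact 14, some positive integer $B=\tilde O(1)$ gives $\Pr[\mathcal E]\ge1-1/T$. Set
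$$k=\Big\lceil\frac{6B}\alpha\Big\rceil,\quad G=\frac k\rho,\quad\mu=\frac{\alpha B}{4k\ln(T+1)},\quad N=\Big\lceil\frac{32G^2}{\mu\alpha B}\Big\rceil,\quad\varepsilon_0=\frac1{\sqrt{8\lambda JN}} .$$
Then $G=\tilde O(1/(\alpha\rho))$ and $N=\tilde O(1/(\alpha^5\rho^2))$. We first analyze the algorithm without Step 1, on a fixed stream that may contain blanks.

**Privacy without subsampling.** Reveal the complete outputs of the components stage by stage. Within stage $j$, reveal those of $C_j$, then those of the $N$ linear learners, and then those of $C_j'$.

- Earlier outputs determine all the $w_t^{(j-1)}$. One example therefore affects only one input of $C_j$.
- The outputs of $C_j$ determine the blocks. One example then affects only one function $F_I$, and part 1 of Lemma 4 applies.
- The learners' outputs determine the candidates. One example then affects only one input of $C_j'$.

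This is an adaptive composition with $2J\varepsilon_1^2+JN\varepsilon_0^2=1/(4\lambda)$. It is $(1,\delta)$-private by Fact 13, and it determines the published vectors.

**Mistakes in one block.** Fix counter noise in $\mathcal E$, so that every reported increment is within $B$ of the true one. Let $M_j$ be the number of mistakes of stage $j$, and suppose that this stage has $n$ blocks.

Every block but the last contains at least $B$ mistakes of stage $j-1$. Hence
$$Bn\le M_{j-1}+B.\tag{1}$$
Before the final round of a block, the reported increment of $C_j$ is below $2B$, so the true increment is at most $3B-1$. Each block therefore contains at most $3B$ mistakes of stage $j-1$. By the same argument, a candidate makes at most $k+B$ mistakes while active.

Let $c_I$ be the candidate of block $I$. If it is used throughout $I$, stage $j$ makes $\mathrm{err}_I(c_I)\le k+B$ mistakes there. Otherwise $\mathrm{err}_I(c_I)\ge k-B$, and stage $j$ makes at most $k+4B$ mistakes there. Our choice of $k$ ensures $k+4B\le(1+\alpha)(k-B)$. In both cases the count is at most $(1+\alpha)\min\{k,\mathrm{err}_I(c_I)\}$. By Lemma 8,
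$$M_j\le(1+\alpha)\sum_IF_I(c_I).\tag{2}$$

**Progress of one stage.** Condition also on the coins of the earlier stages. The blocks and their losses are now fixed, and do not depend on the learners of stage $j$. For any $w\in\mathcal K$, Proposition 5 and Lemma 8 give
$$\mathbb E\sum_IF_I(c_I)\le H(w)+n\mu k\ln(T+1)+\frac{8G^2n}{\mu N}+G\Lambda\sqrt n+\frac{G\Lambda}{\varepsilon_0}.$$
The second and third terms are each at most $\alpha Bn/4$. The fourth is at most $\alpha Bn/2+G^2\Lambda^2/(2\alpha B)$. Combining this with (1) and (2), and averaging,
$$\mathbb E[M_j\mid\mathcal E]\le(1+\alpha)\big(H(w)+\alpha\,\mathbb E[M_{j-1}\mid\mathcal E]+Q\big),$$
where
$$Q=\alpha B+\frac{G^2\Lambda^2}{2\alpha B}+\frac{G\Lambda}{\varepsilon_0}=\tilde O\Big(\frac1{\alpha^4\rho^2}\Big).$$
For $\alpha\le1/4$ we have $\alpha(1+\alpha)\le1/2$ and $(1+\alpha)/(1-\alpha-\alpha^2)\le1+4\alpha$. Iterate the recursion from $M_0\le T$, using $2^{-J}T\le1$. The complement of $\mathcal E$ adds at most one expected mistake, so
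$$\mathbb E\,M_J\le(1+4\alpha)H(w)+2Q+2.\tag{3}$$

**Subsampling.** Now restore Step 1, and let $M$ count mistakes on the original stream. The vector published in round $t$ is independent of whether example $t$ is kept. Hence the expected number of mistakes on kept examples is $q\,\mathbb EM$. The expected hinge loss of $w$ on kept examples is $qH(w)$. Averaging (3) over the subsample gives
$$\mathbb EM\le(1+4\alpha)H(w)+(2Q+2)/q,$$
which is the claimed bound.

For privacy, take two neighboring streams and fix the sampling coins at all positions except the one where they differ. Fix an output event. Let $p_\perp,p,p'$ be its probabilities when that position holds a blank, the first example and the second example. Its probabilities under subsampling are $a=(1-q)p_\perp+qp$ and $a'=(1-q)p_\perp+qp'$. By $(1,\delta)$-privacy,
$$p\le e\min\{p_\perp,p'\}+\delta\le p'+(e-1)a'+\delta .$$
Thus $a\le(1+q(e-1))a'+\delta\le e^\varepsilon a'+\delta$. Averaging over the fixed coins completes the proof. ∎

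## D Lower Bounds: Proofs

### D.1 Proof of Lemma 11

Let $h_j(\theta)=\mathbb E[u_j\mid\theta]$, a polynomial in $\theta$. Differentiating the probability of the sample gives
$$\mathbb E\Big[u_j\sum_i(s_{ij}-\theta_j)\Bigm|\theta\Big]=(1-\theta_j^2)\,\partial_jh_j(\theta).$$
Integrating by parts in $\theta_j$ and summing over $j$, we obtain
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle u,\theta\rangle,\qquad Z_i=\langle u,s_i-\theta\rangle .$$
Let $u'$ be the output when $s_i$ is replaced by a fresh draw given $\theta$, and let $Z_i'=\langle u',s_i-\theta\rangle$. Given $\theta$, the vectors $u'$ and $s_i$ are independent. So $Z_i'$ has mean zero and second moment at most 1, and $\mathbb E(Z_i')_+=\mathbb E(Z_i')_-\le1/2$.

Both $|Z_i|$ and $|Z_i'|$ are at most $2\sqrt m$. Applying privacy conditionally on $\theta$ and all samples,
$$\mathbb E(Z_i)_+\le e^\varepsilon\,\mathbb E(Z_i')_++2\delta\sqrt m,\qquad\mathbb E(Z_i)_-\ge e^{-\varepsilon}\,\mathbb E(Z_i')_--2\delta\sqrt m .$$
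Hence $\mathbb EZ_i\le\sinh\varepsilon+4\delta\sqrt m\le2\varepsilon+4\delta\sqrt m$. This proves the first bound.

If $\delta=0$, let $\nu$ be the output law on one fixed sample. The output law on any sample is at most $e^{\varepsilon n}\nu$. For $\tau>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{\tau\mathbb E\langle u,\theta\rangle}\le\mathbb Ee^{\tau\langle u,\theta\rangle}\le e^{\varepsilon n}\,\mathbb E_{u\sim\nu}\mathbb E_\theta\,e^{\tau\langle u,\theta\rangle}\le e^{\varepsilon n+\tau^2/2}.$$
Optimizing over $\tau$ proves the second bound. ∎

### D.2 Proof of Theorem 10

The losses depend only on the first $m$ coordinates, and we discard the others. Draw $\theta$ and $s_1,\dots,s_T$ as in Lemma 11, and independent bits $b_t$ of mean $p$. The record of round $t$ is the loss $f_t$, and it will depend on $s_t$ only if $b_t=1$.

Given $\theta$, the losses will be i.i.d. with some mean $F$. The expected regret is then at least $\sum_t\mathbb E[F(w_t)-F(w_\theta)]$ for any comparator $w_\theta\in\mathcal K$ determined by $\theta$. A lower bound on this average also holds for some fixed sequence.

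Put $\gamma=1/288$ and assume $\delta\le\gamma/(4T)$. Condition on the bits, and on any other randomness of the losses that is independent of $\theta$ and the $s_t$. Then $w_t$ is a private function of at most $\sum_tb_t$ samples. Suppose that
$$2\varepsilon pT\le\gamma\sqrt m,\qquad\text{or}\qquad\delta=0\ \text{ and }\ 2\varepsilon pT\le\gamma^2m.\tag{4}$$
By Lemma 11 and Jensen's inequality, every function $u$ of $w_t$ with $\|u\|_2\le1$ then satisfies
$$\mathbb E\langle u,\theta\rangle\le\gamma\sqrt m.\tag{5}$$

**Linear losses.** The losses $\pm Gw_1$ with independent uniform signs force regret $\Omega(G\sqrt T)$.

Next take $m=1$, $p=1/(8\varepsilon T)$ and $f_t(w)=-Gb_ts_tw$. Lemma 11 gives $\mathbb E[w_t\theta]\le pT(\varepsilon+2\delta)\le1/4$. The comparator $\mathrm{sign}(\theta)$ achieves $\mathbb E|\theta|=1/2$. So the regret is at least $GpT/4=G/(32\varepsilon)$.

**Smooth losses.** It remains, for part 1, to prove a bound of order $\min\{GT,P\}$. We may assume $\beta\le G(\varepsilon T)^2$: at that value $P\ge GT$, and increasing $\beta$ only enlarges the class of losses.

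Let $\kappa=(4\beta\varepsilon T/(\gamma G))^{2/3}$ for the approximate bound, and $\kappa=(4\beta\varepsilon T/(\gamma^2G))^{1/2}$ for the pure bound. Set
$$m=\lceil\max\{2\beta/G,\kappa\}\rceil,\qquad p=\frac{2\beta}{Gm}\le1 .$$
Then (4) holds and $m=O((\varepsilon T)^2)$. Let $h$ be the convex function with $h(0)=0$ whose derivative at $r$ is $\beta r$ clipped to $[-G/2,G/2]$. Define
$$f_t(w)=\sum_{j=1}^mh(w_j)-\frac G2\,b_t\langle w,s_t\rangle .$$
These losses are $\beta$-smooth and satisfy $\|\nabla f_t\|_\infty\le G$. Their mean is $F(w)=\sum_j\big(h(w_j)-\beta\theta_jw_j/m\big)$.

On $[-1/m,1/m]$ we have $h(r)=\beta r^2/2$. So the $j$th summand is minimized at $\theta_j/m$, and clipping $w_j$ to this interval does not increase it. Let $\hat\theta$ be $mw_t$ clipped to $[-1,1]^m$. Applying (5) to $\hat\theta/\sqrt m$,
$$\mathbb E[F(w_t)-F(\theta/m)]\ge\frac\beta{2m^2}\,\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac\beta{2m^2}\Big(\frac m3-2\gamma m\Big)\ge\frac\beta{8m}.$$
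The regret is thus at least $\beta T/(8m)=\Omega(\min\{\beta T,GT,P\})$. For either definition of $P$, the inequality $\beta T<P$ implies $P<G/\varepsilon$, and in that case the linear bound suffices. Part 1 follows.

**Generalized linear losses.** Take $m=\lceil12\varepsilon T/\gamma\rceil$ for the approximate bound, and $m=\lceil(12\varepsilon T/\gamma^2)^{2/3}\rceil$ for the pure bound. Set $p=6/\sqrt m$. Then $p\le1/2$, condition (4) holds, and $m=O(\varepsilon T)$.

Let $r_t$ be independent uniform vectors in $\{\pm1\}^m$. Define $f_t(w)=-G\langle w,s_t\rangle$ if $b_t=1$, and $f_t(w)=G|\langle w,r_t\rangle|$ otherwise. Khintchine's inequality gives $\|w\|_2/\sqrt3\le\mathbb E|\langle w,r_t\rangle|\le\|w\|_2$. Therefore
$$\tfrac14\|w\|_2-p\langle w,\theta\rangle\le F(w)/G\le\|w\|_2-p\langle w,\theta\rangle .$$
For the comparator $\theta/m$,
$$\mathbb EF(\theta/m)\le G\big(1/\sqrt m-p/3\big)=-G/\sqrt m .$$
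For the learner, let $u=w_t/(4p)$ if $\|w_t\|_2\le4p$, and $u=0$ otherwise. In the second case $F(w_t)\ge0$, because $\langle w_t,\theta\rangle\le\|w_t\|_1\le1$. In both cases, then, $F(w_t)\ge-4Gp^2\langle u,\theta\rangle$. By (5),
$$\mathbb EF(w_t)\ge-\frac{144\gamma G}{\sqrt m}=-\frac G{2\sqrt m}.$$
The regret is at least $GT/(2\sqrt m)$. Substituting the two values of $m$ proves part 2. ∎

### D.3 Proof of Proposition 12

Let $m$ be the largest power of two with $m\le1/\rho^2$. Let $x_1,\dots,x_m$ be the rows of an $m\times m$ Hadamard matrix $X$, padded with zeros to dimension $d$. Draw uniform labels $y\in\{\pm1\}^m$. The vector $w=X^\top y/m^{3/2}$ satisfies $\|w\|_1\le\sqrt m\|w\|_2=1$ and $y_i\langle w,x_i\rangle=1/\sqrt m\ge\rho$. Present each labeled row $r=\lfloor1/\varepsilon\rfloor$ times, and fill any remaining rounds with the last one. Then $H(w)=0$.

Consider one of the first $mr$ rounds, $t$, in which $x_i$ is presented, and fix all labels except $y_i$. Flipping $y_i$ changes fewer than $r$ earlier records. Let $a_\pm=\Pr[\langle w_t,x_i\rangle>0\mid y_i=\pm1]$. Group privacy gives $a_+\le ea_-+er\delta\le ea_-+1/2$. The probability of a mistake is therefore at least
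$$\frac{1-a_++a_-}2\ge\frac{1-a_++ea_-}{2e}\ge\frac1{4e}.$$
Summing over these $mr=\Omega(1/(\rho^2\varepsilon))$ rounds and fixing the worst labels completes the proof. ∎
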